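# Polylogarithmic Approximation for Shortcut Edge Addition without Extra Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to place $k$ undirected shortcuts of a common length $\delta\ge0$ in an undirected graph so that the weighted average distance is small. For arbitrary weights, Meyerson and Tagiku obtained a constant ratio with $2k$ shortcuts and asked whether $k$ suffice. We give randomized algorithms with ratio $O(\log^7k)$ using at most $k$ shortcuts, and with ratio $O(\log^{12}(1/\varepsilon))$ using at most $(1+\varepsilon)k$. Both ratios are best possible up to the exponent. For the first this assumes that NP has no quasi-polynomial algorithms (randomized ones included), and for the second it assumes the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 1 Introduction

The latency of a network can often be lowered by a few fast links between distant nodes. On a chip, for instance, each such link takes up scarce area. The number of links is therefore fixed in advance, and the designer chooses only their positions.

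Meyerson and Tagiku [15] modeled this choice as Average Shortest Path Distance Minimization (ASPDM). They gave constant approximations for a single source, for uniform weights, and for paths limited to one shortcut. Their theorem for the general problem gives a $(4\alpha,2)$-approximation, where $\alpha$ is the ratio for $k$-median with penalties. Here an $(a,b)$-approximation uses at most $bk$ shortcuts and costs at most $a$ times the optimum for $k$ shortcuts. They left open whether an $(O(1),1)$-approximation exists. For general ASPDM we prove:

1. a randomized $(O(\log^7k),1)$-approximation,
2. a randomized $(O(\log^{12}(1/\varepsilon)),1+\varepsilon)$-approximation for every $\varepsilon\in(0,1/2]$,
3. that $k$ shortcuts do not allow ratio $O(\log^ck)$ for any $c<1/4$, unless NP has quasi-polynomial algorithms, and
4. that $(1+\varepsilon)k$ shortcuts force ratio $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

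Thus the budget factor 2 in their theorem can be lowered to any constant above 1 while keeping a constant ratio. Under either assumption it cannot be lowered to 1.

For general weights, we know of no earlier approximation of the cost within the budget, and of no earlier constant ratio with a budget factor below 2. Edge addition has also been studied for diameter [8], maximum dilation [10] and the gain in average dilation [12]. Our main outside tool is the low-stretch spanning tree of Abraham and Neiman [1]. Our analysis asks whether a noticeably smaller solution is nearly as good as the optimum, a case distinction familiar from $k$-median (see [7]). Other borrowed ideas are credited where they appear.

## 2 Problem Formulation

Let $G$ be a connected undirected graph on $V$ with non-negative edge lengths and shortest-path distances $d$. Every unordered pair $p$ of vertices has a weight $w_p\ge0$. All data are rational, and we scale them to integers. For a function $x$ on pairs, write $w(x)=\sum_pw_px(p)$, and likewise for other weight vectors. Let $d_F$ be the distance after adding a set $F$ of shortcuts, and let $D(F)=w(d_F)$.

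**Problem 1 (ASPDM).** *Given $G$, $w$, $\delta\ge0$ and $k\ge2$, choose a set $F$ of at most $k$ vertex pairs, each to be joined by an undirected edge of length $\delta$, so that $D(F)$ is minimum.*

We write $F^*$ for an optimal set and $\mathrm{OPT}=D(F^*)$. Distinct vertices may be at distance zero, and all balls are closed. As usual, continuous random variables are sampled to polynomially many bits.

## 3 Preliminaries and Initial Observations

### 3.1 Metric k-Median with Penalties

For $S\subseteq V$ define
$$\mathrm{med}(S)=\sum_pw_p\sum_{v\in p}\min\{d(v,S),d(p)\}.$$
Minimizing this over sets of a given size is a median problem with penalties, which has an $\alpha$-approximation with $\alpha=O(1)$ [5, 15]. Two observations underlie the algorithm of [15]. When $\delta=0$, a star on $S$ costs at most $\mathrm{med}(S)$. Also, the set $S$ of endpoints of any $F$ has $\mathrm{med}(S)\le2D(F)$.

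**Lemma 1.** *Losing a constant factor in cost and nothing in the number of shortcuts, we may assume that $\delta=0$ and that the pairs of positive weight touch at most $2k$ vertices, called terminals.*

*Proof.* Suppose $\delta>0$. Set aside the pairs with $d(p)\le\delta$, whose distances never change. Every other pair is at distance at least $\delta$ in every solution. Take a maximal set of vertices with pairwise distances above $\delta$, move each vertex to a nearest member, and let shortcuts have length zero. A path with $i$ shortcuts gains at most $(2i+2)\delta$, so the optimum grows by at most a constant factor.

Conversely, take a solution of the new instance and replace each connected component of its shortcuts by a star. A path of length $\ell$ in the new instance has at most $\ell/\delta$ ordinary steps. It therefore yields an original path of length at most $3\ell+4\delta$.

Now let $\delta=0$, and find $S$ with $|S|\le2k$ and $\mathrm{med}(S)\le2\alpha\,\mathrm{OPT}$. Discard $p$ if some $v\in p$ has $d(v,S)\ge d(p)$. Otherwise move both ends of $p$ to their nearest vertices in $S$, discarding $p$ if these coincide. The cost of every solution changes by at most $\mathrm{med}(S)$. □

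We make these assumptions everywhere except in Section 4. Fix an integer $q\ge16$, and put
$$n=8k,\qquad h=\lfloor n/q\rfloor,\qquad\eta=10^{-3}.$$
We will exceed the budget by $O(h)$ shortcuts, so the exact budget corresponds to $q>n$.

### 3.2 Subspaces as Shortcuts

The even-sized subsets of $V$ form a vector space over $GF(2)$, with symmetric difference as addition. Let $\|Y\|$ be the least total length of a set of pairs whose sum is $Y$. This function is subadditive, and the minimum is attained by a perfect matching on $Y$. For a subspace $W$ put
$$\|Y\|_W=\min_{U\in W}\|Y+U\|,\qquad d_W(p)=\|p\|_W,\qquad D(W)=w(d_W).$$
A set of pairs with sum $\{u,v\}$ contains a $uv$-path. Hence $d_W=d_F$ when $W$ is spanned by a set $F$ of pairs. We write $F+W$ for the span of $F$ and $W$.

The next lemma uses the disjoint-ball filtering of Lin and Vitter [14].

**Lemma 2.** *Let $z$ be a metric on a finite set, with zero distances allowed, and give each pair $p$ a radius $r_p\ge0$. There are a set $S$ of points, pairs $p_1,\dots,p_N$ with $N\ge|S|/3$ and radii $r_1\le\dots\le r_N$, and random linear forms $f_1,\dots,f_N$ on even sets, such that:*

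*(a) every pair $p$ has $z(p)\le r_p$ or has both ends within $2r_p$ of $S$;*

*(b) $f_i(p_{i'})=1$ exactly when $i=i'$, and $f_i(p)=0$ whenever $z(p)=0$;*

*(c) $\sum_ir_i\Pr[f_i(p)=1]\le2z(p)$ for every pair $p$.*

*Proof.* Scan the pairs with $z(p)>r_p$ by non-decreasing radius. For each $v\in p$, select the ball of radius $r_p$ around $v$ if it misses all balls selected so far. The set $S$ of selected centers satisfies (a).

The pair of a selected ball has its second end outside that ball and inside at most one other. These incidences form a digraph of out-degree at most one, which is 3-colorable. Keep the balls of a largest color class, together with their pairs.

Choose one $\theta$ uniformly from $[0,1]$. Let $f_i(Y)$ be the parity of the number of points of $Y$ within $\theta r_i$ of the $i$th center. This gives (b). A pair $p$ meets at most two of the balls, and each contributes at most $z(p)$ to the sum in (c). □

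It follows that a subspace can be replaced by real shortcuts, even when we do not know it.

**Lemma 3 (Completion).** *Given a set $F$ of pairs and an integer $b\ge0$, in polynomial time we can add at most $6b$ shortcuts to $F$ so that the cost is at most $16\alpha D(F+W)$ for every subspace $W$ of dimension at most $b$.*

*Proof.* Replacing $d$ by $d_F$, assume $F=\emptyset$. Apply Lemma 2 with $z=d$ and $r_p=4d_W(p)$. By (a), $\mathrm{med}(S)\le16D(W)$. It suffices to show that $|S|\le6b$, for then a star on an approximate $6b$-median solution will do.

Choose $U_i\in W$ and a set $M_i$ of pairs with sum $p_i+U_i$ and length $r_i/4$. Call $i$ *clean* if every $f_{i'}$ with $i'\ge i$ vanishes on every pair of $M_i$. This has probability at least $1/2$, by (c) if $r_i>0$ and by (b) otherwise. So in some outcome at least $|S|/6$ indices are clean.

For clean $i$ we have $f_i(U_i)=1$, and $f_{i'}(U_i)=0$ for $i'>i$. These vectors $U_i$ are therefore linearly independent, and $|S|/6\le b$. □

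### 3.3 Low-Stretch Forests

The following clustering is a small variant of Filtser's [9], which builds on [16].

**Lemma 4.** *Consider a graph with edge lengths and designated centers, in which every vertex has at most $q$ centers within distance $2\Delta$. We can sample disjoint clusters that cover all vertices within $\Delta$ of a center. Each cluster is spanned by a tree of depth at most $2\Delta$ rooted at a center. An edge of length $\ell$ leaves some cluster with probability $O(\ell\log q/\Delta)$.*

*Proof.* Put $\kappa=\ln(q+1)$. Each center $c$ independently draws $\theta_c\in[0,\Delta]$ with density proportional to $e^{-\kappa\theta/\Delta}$. This density equals $(\kappa/\Delta)(\Pr[\theta_c\ge\theta]+1/q)$. A vertex $v$ joins the center with the highest score $\Delta+\theta_c-\mathrm{dist}(v,c)$, provided that score is non-negative. All vertices on a shortest path from $v$ to that center then join it too, which gives the trees.

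Suppose $v$ joins $c$, and its neighbor along an edge of length $\ell$ does not. Condition on the other draws, and let $a$ be the least value of $\theta_c$ at which $v$ joins $c$. Then $\theta_c\in[a,a+2\ell]$. This has probability at most $(2\ell\kappa/\Delta)(\Pr[v\text{ joins }c]+1/q)$. Sum over the at most $q$ relevant centers and over both ends of the edge. □

By [1], in any connected multigraph with at most $q$ vertices we can efficiently sample a spanning tree that stretches each distance by a factor $\beta_0=O(\log q\log\log q)$ in expectation. We show that a few roots make the stretch independent of the size of the graph.

**Lemma 5.** *Let $K$ be a connected multigraph with non-negative lengths and at most $n$ vertices. We can find a set $S$ of at most $h+1$ roots and sample a spanning forest with one root per tree, with the following property. Once the roots are identified, the ends of each edge of length $\ell$ are at expected distance at most $\beta\ell$. Here $\beta=O(\beta_0\log q)$, and $\beta=O(\beta_0)$ if $q>n$.*

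*Proof.* Contract the edges of length zero, putting a spanning forest of them into the output. If fewer than $q$ vertices remain, use [1] with one root.

Otherwise let $R(v)$ be the least radius of a ball around $v$ with at least $q$ vertices. Greedily select disjoint such balls by increasing radius, and let $S$ be their centers. Then $|S|\le h$ and $\varphi(v):=\mathrm{dist}(v,S)\le2R(v)$. Fix a shortest-path forest rooted at $S$.

Choose $\sigma$ uniformly from $[0,1)$. For integers $i$, put $a_i=1.1^{i+\sigma}$ and $L_i=\{v:a_i\le\varphi(v)<a_{i+1}\}$. Apply Lemma 4 to $K[L_i]$ with $\Delta=a_i/10$, taking as centers the vertices whose parents lie outside $L_i$. Every $v\in L_i$ is within $\Delta$ of a center. Since $2\Delta<R(v)$, fewer than $q$ vertices lie within $2\Delta$ of $v$. So the clusters partition $L_i$, and each has fewer than $q$ vertices. Sample a tree from [1] in each cluster, and add the parent edge of its center.

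The path from $v$ to its root crosses at most one cluster per layer. Conditioned on the clusters, a geometric sum bounds its expected length by $O(\beta_0\varphi(v))$.

Consider an edge $uv$ of length $\ell$ with $\varphi(u)\le\varphi(v)$. If its ends share a cluster, their expected distance is at most $\beta_0\ell$. Otherwise it is $O(\beta_0\varphi(v))$, which suffices when $\ell\ge\varphi(v)/2$. When $\ell<\varphi(v)/2$, the ends lie in different layers with probability $O(\ell/\varphi(v))$. They lie in different clusters of one layer with probability $O(\ell\log q/\varphi(v))$. □

From now on $\beta$ is an integer as in Lemma 5, with $\beta\ge\log q$.

Let $X\cup A'$ be a spanning tree on $V'\subseteq V$, split into two disjoint edge sets. Each even set $Y\subseteq V'$ is the sum of a unique set of tree edges. Let $PY$ be the sum of those in $A'$, and let $x(Y)$ be the total length of those in $X$. Then $P$ is linear, has rank $|A'|$, and has kernel spanned by $X$. The function $x$ is subadditive, and
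$$\|Y+PY\|\le x(Y).\tag{1}$$

**Corollary 1.** *Let $A$ be a set of pairs in $V'$, where $|V'|\le n$. We can sample such a tree with $|A'|\le|A|+h$ and $\mathbb E\,x(p)\le\beta d_A(p)$ for all pairs $p$ in $V'$.*

*Proof.* Contract $A$ in the complete graph on $V'$, and let $X$ be the forest of Lemma 5. Let $A'$ be a spanning forest of $A$ together with a star on representatives of the roots. Then $\mathbb E\,x(p)\le\beta d(p)$, and $x$ vanishes on $A$. Sum along a shortest path for $d_A$. □

## 4 Complexity

The notation introduced in this section is local to it.

### 4.1 The Exact Budget

In 0-Extension we are given a metric $(T,d)$, a set $U$ of further vertices, and weights on pairs. We seek a map $f:T\cup U\to T$ that fixes $T$ and minimizes $\sum w_{uv}d(f(u),f(v))$. For $c<1/4$, Karloff, Khot, Mehta and Rabani [13] rule out ratio $O(\log^c|T\cup U|)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$.

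**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$, ASPDM has no polynomial-time $(O(\log^c|V|),1)$-approximation for any $c<1/4$. The same holds with $k$ in place of $|V|$.*

*Proof.* We may assume that weights are integers and that pairs of positive weight connect every vertex of $U$ to $T$. Let $G$ be the complete graph on $T$ with lengths $d$. Attach each vertex of $U$ to $T$ by one edge of length $Z$, where $Z$ exceeds the diameter of $T$ and the cost of every map. Set $\delta=0$ and $k=|U|$.

A solution of cost below $Z$ must connect every vertex of $U$ to $T$ through shortcuts. As there are only $|U|$ shortcuts, they form a forest with exactly one vertex of $T$ in each tree. Map each tree to that vertex. Then $d_F(u,v)=d(f(u),f(v))$, and every map $f$ arises in this way. So the reduction preserves approximation ratios. □

Randomized algorithms are excluded in the same way if NP has no randomized quasi-polynomial algorithms. Any other hardness result for 0-Extension also transfers; see [6] for recent work.

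### 4.2 A Slightly Larger Budget

For a weighted graph, let $\pi$ be the stationary distribution and $\mathsf A$ the random-walk operator on $L_2(\pi)$. We use Theorem 3.5 of Raghavendra, Steurer and Tulsiani [18], with its noise parameter fixed and Gaussian noise stability bounded by hypercontractivity. It gives a constant $a\in(0,1)$ such that, under the Small-Set Expansion Hypothesis, the following cases are NP-hard to distinguish for every fixed integer $m$ and every fixed $\gamma>0$.

- **Yes:** some set $S$ has $\pi(S)=1/m$ and $\langle1_S,\mathsf A1_S\rangle\ge1/(2m)$.
- **No:** every set $S$ has $\langle1_S,\mathsf A1_S\rangle\le\pi(S)^{1+a}+\gamma$.

Let $m$ be large and $L=\ln m$. Let $\ell$ be the least integer with $p:=2(1+a/4)^\ell\ge L$. Put $\gamma=m^{-2p}$ and $J=\lceil36\cdot25^\ell L^2\rceil=L^{O(1)}$.

**Lemma 6.** *In the Yes case, $\|\mathsf A^\ell1_S\|_2^2\ge1/(Jm)$. In the No case, $\|\mathsf A^\ell f\|_2^2\le J/m^2$ for every $[0,1]$-valued $f$ of mean at most $L/m$.*

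*Proof.* Jensen's inequality over the spectrum gives $\langle1_S,\mathsf A^{2\ell}1_S\rangle\ge4^{-\ell}/m$, which is the first claim.

In the No case, say that a $[0,1]$-valued $g$ has *type* $(\nu,r)$ if $\pi(g>u)\le(\nu/u)^r$ for all $u>0$. Let $\nu\ge1/m$, $r\ge2$ and $r'=(1+a/4)r\le p$. We claim that if $g$ has type $(\nu,r)$, then $\mathsf Ag$ has type $(5\nu,r')$.

If not, some set $T=\{\mathsf Ag>5y\}$ has measure $\tau>(\nu/y)^{r'}$. Then $y<1$, so $\gamma\le\tau^2$. Put $\kappa=\tau^{r/r'}\ge\tau$. For $u\ge y$, the set $G_u=\{g>u\}$ has measure at most $\kappa(y/u)^2$. Applying the No condition to $T\cup G_u$ gives
$$\langle1_T,\mathsf A1_{G_u}\rangle\le\min\{\kappa(y/u)^2,\,5\kappa^{1+a}\}\le2\tau(y/u)^{3/2}.$$
The last step takes a geometric mean with weights $3/4$ and $1/4$. For $u<y$ the left side is at most $\tau$. Integrating over $u$ yields $\langle1_T,\mathsf Ag\rangle\le5y\tau$, contrary to the choice of $T$.

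Now let $g=\mathsf A^\ell f$ and $\nu=\|g\|_2$, where we may assume $\nu\ge1/m$. Then $g$ has type $(\nu,2)$, so $\mathsf A^\ell g$ has type $(5^\ell\nu,p)$. Since $m^{1/p}\le e$,
$$\nu^2=\langle f,\mathsf A^\ell g\rangle\le\int_0^\infty\min\{L/m,(5^\ell\nu/u)^p\}\,du\le6\cdot5^\ell\nu L/m.\qquad\square$$

**Theorem 2.** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For some $c>0$ and every sufficiently small constant $\varepsilon>0$, ASPDM has no randomized polynomial-time $\big(c\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},1+\varepsilon\big)$-approximation.*

*Proof.* Take $m=\lfloor\varepsilon^{-1/2}\rfloor$ and $R=\lfloor c'L/\ln L\rfloor$ for a small constant $c'$. Let the given graph have $N$ vertices, and let $s$ be a sufficiently large even multiple of $N$. Replace each vertex $v$ by $\lceil\pi(v)ms\rceil$ copies, at most $2ms$ in all. Form a multigraph $\Gamma$ with $M=8Jms$ independent edges. Each edge joins random copies of the two ends of a stationary walk of $2\ell$ steps.

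In the Yes case, $S$ has at most $2s$ copies. By Lemma 6 they induce at least $4s$ edges with probability near one.

In the No case, we claim that with probability near one, every set of at most $Rs$ vertices induces cycle rank below $s$. By Lemma 6, a fixed set of $u\le Rs$ vertices induces at most $8J^2s/m$ edges in expectation. So the probability that some such set induces $u+s/2$ edges is at most
$$(2m)^ue^s\,(16eJ^2/m)^{u+s/2}\le e^s(32eJ^2)^{(R+1)s}m^{-s/2}\le2^{-s}.$$
Also, the expected number of cycles of length $i$ is at most $(16J)^i\,\mathrm{tr}\,\mathsf A^{2\ell i}\le(16J)^iN$. We may thus assume that no such dense set exists for any $u\le Rs$, and that fewer than $s/4$ cycles have length at most $4R$.

Take any set of at most $Rs$ vertices and discard its acyclic components. Fewer than $s/4$ of the remaining components have at most $4R$ vertices, and fewer than $s/4$ are larger. Edges outnumber vertices by less than $s/2$. The claim follows.

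The ASPDM instance has a point for each end of each edge of $\Gamma$. The two ends of an edge form a pair of weight one, and all other weights are zero. Points at the same vertex of $\Gamma$ are at distance 1, and all other distances are $Rs+1$. Let $\delta=0$ and $k=M-2s$. For small $\varepsilon$ we have $(1+\varepsilon)k\le M-s$.

In the Yes case, serve $4s$ induced edges by a star with at most one point at each copy of $S$. Give every other edge its own shortcut. This uses at most $k$ shortcuts and costs at most $8s$.

In the No case, consider a solution of cost at most $Rs$. Its paths consist of shortcuts and of unit steps at a set $T$ of at most $Rs$ vertices of $\Gamma$. Identify the points at each vertex of $T$. The $M$ weighted pairs now form a graph with the cycle rank of $\Gamma[T]$, so its spanning forests have more than $M-s$ edges. The shortcuts alone connect each of these pairs, so there are more than $M-s$ shortcuts.

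Hence an $(R/8,1+\varepsilon)$-approximation distinguishes the two cases. □

## 5 Rebuilding and Pruning a Solution

### 5.1 Rebuilding

A shortcut may carry far more traffic than the weight of its own pair. We first remove this imbalance, using the duality between stretch and congestion of Räcke [17] and Andersen and Feige [3].

**Lemma 7.** *Let $|A|\le2k$, and let $V_A$ consist of the terminals and the endpoints of $A$. In expected polynomial time we can sample the following objects, all within $V_A$:*

- *a set $F$ of at most $|A|+h$ pairs,*
- *a subspace $H$ of dimension at most $h$, and*
- *for each pair $j$, a set $Z_j\subseteq F$ and a vector $U_j\in H$.*

*Define*
$$Y_j=j+\sum_{e\in Z_j}e,\qquad y_j=Y_j+U_j,\qquad\mu_e=\sum_{j:\,e\in Z_j}w_j.$$
*Then $\mathbb E\,\mu_e\le2\beta w_e$ for every pair $e$, and $\mathbb E\sum_jw_j\|y_j\|\le3\beta^2D(A)$.*

*Proof.* Obtain $X,A',P,x$ from Corollary 1. Let $K$ be the complete graph on $V_A$ with $X$ contracted. It has $|A'|+1$ vertices. An *outcome* is a spanning forest $F$ of $K$ with at most $h+1$ rooted trees. It determines $Z_j$ as the path between the ends of $j$ after the roots are identified, and so it determines $\mu$.

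Give the pairs arbitrary lengths $\xi\ge0$. Lemma 5 samples an outcome with $\mathbb E\,\mu(\xi)\le\beta w(\xi)$, so by repeating we find one with $\mu(\xi)\le2\beta w(\xi)$. This is a separation oracle for the infeasible system
$$\xi\ge0,\qquad\mu(\xi)\ge2\beta w(\xi)+1\quad\text{for every outcome}.$$
As in [4], the ellipsoid method finds polynomially many outcomes whose constraints are already infeasible. By Farkas' lemma, some distribution on them has $\mathbb E\,\mu\le2\beta w$. We compute it by linear programming and sample from it.

Pick one vertex of $V_A$ in each root. Let $H$ be the image under $P$ of the even subsets of these vertices. Each $Y_j$ is such a subset plus an element of the span of $X$, so $U_j:=PY_j$ lies in $H$. By (1),
$$\|y_j\|\le x(j)+\sum_{e\in Z_j}x(e).$$
The weighted sum is at most $w(x)+\mu(x)$, whose expectation is at most $(1+2\beta)\beta D(A)$. □

### 5.2 Pruning

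**Lemma 8.** *Let $F$ be a set of at most $n$ pairs with integer weights $\mu_e\ge0$. Let $m\ge0$ be an integer target, and put $s=\max\{0,|F|-m\}$. In polynomial time we can sample a set $F'$ of at most $m+\eta(s+h)$ pairs with the following property. For each fixed subspace $W$ with $\dim W\le m$, with probability at least $1/2$,*
$$\mu(d_{F'})\le O(\log q)\,\frac{s}{m+1-\dim W}\,\mu(d_W).$$

*Proof.* Discard the pairs of weight zero, which can only lower $s$. If $s=0$, return $F$. Otherwise we describe one *run*, with a parameter $\lambda>0$. The *level* $r_e$ of $e\in F$ is the largest power of two not exceeding $\lambda/\mu_e$. We process the non-empty levels in increasing order and delete pairs from $F$.

*Clustering.* At level $r$, let $K_r$ be the complete graph on $V$ with lengths $d$, plus a separate edge of length zero for each surviving pair of level at most $r$. Mark one end of each pair of level $r$. Call a vertex *crowded* if more than $q$ marked vertices lie within distance $2r$ of it in $K_r$. Let $S_r$ be a maximal set of crowded vertices with disjoint balls of radius $2r$. Then $\sum_r|S_r|\le h$.

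The *core* is the set of vertices within $\theta$ of $S_r$, where $\theta$ is uniform in $[4r,5r]$. It contains every crowded vertex. Apply Lemma 4 to the rest of $K_r$, with $\Delta=r$ and the marked vertices as centers. Let $\Gamma_r$ consist of the edges of $K_r$ of length at most $5r$ that leave neither the core nor a cluster.

All edges of length zero belong to $\Gamma_r$, and each pair of level $r$ lies in the core or in a cluster. Whatever happened at earlier levels,
$$\Pr[p\notin\Gamma_r]\le O(\log q)\,d(p)/r\tag{2}$$
for each edge $p$ of the complete graph.

*Deletion.* While the run has made fewer than $s$ deletions and some pair of level $r$ is not a bridge of $\Gamma_r$, delete that pair from $F$ and from $\Gamma_r$. The components of $\Gamma_r$ do not change.

*Repair.* Before the deletions, $\Gamma_r$ contained one tree spanning each cluster and $|S_r|$ trees spanning the core, all of depth at most $5r$. The $s_r$ deletions of this level break these trees into *pieces* of diameter at most $10r$. If $c_Q$ is the number of pieces in a component $Q$, then $\sum_Q(c_Q-1)\le s_r+|S_r|$, where the sum is over components that contain pieces.

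We shorten each such component with a star, as in [2]. Contract its pieces, and choose a maximal set of pieces that are pairwise more than $2/\eta$ edges apart. Add a star of shortcuts on one vertex from each chosen piece. If at least two are chosen, their balls of radius $1/\eta$ are disjoint and contain at least $1/\eta$ pieces each. So the star has at most $\eta(c_Q-1)$ edges. Afterwards, any two vertices of $Q$ are within distance $O(r)$, along edges that no later level deletes.

A run *succeeds* if it makes $s$ deletions. The survivors and the stars then number at most $m+\eta(s+h)$. Each deleted pair $e$ costs $O(\mu_er_e)=O(\lambda)$.

*Probability of success.* For $e\in F$, choose $U_e\in W$ and a set $M_e$ of edges of the complete graph with sum $e+U_e$ and length $d_W(e)$. Call $e$ *spoiled* if $M_e\not\subseteq\Gamma_r$ at some level $r\ge r_e$. By (2) and a geometric sum, the expected number of spoiled pairs is $O(\log q)\,\mu(d_W)/\lambda$.

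Suppose the run fails. Then at least $m+1$ pairs survive, and each is a bridge in the final graph of its level. We claim that the vectors $U_e$ of the unspoiled survivors are independent. Otherwise they sum to zero over some non-empty set $Z$. Let $r$ be the highest level in $Z$. The zero-length edges $Z$, together with the symmetric difference of the sets $M_e$ for $e\in Z$, form a subgraph of $\Gamma_r$ with all degrees even. Such a subgraph contains no bridge, a contradiction.

Failure therefore requires at least $g=m+1-\dim W$ spoiled pairs. By Markov's inequality, the run succeeds with probability at least $1/2$ once $\lambda$ is a large enough constant times $\mu(d_W)\log q/g$.

We try every power of two $\lambda$ with exponent in a suitable polynomial range, and return the cheapest successful run. If none succeeds, we return any $m$ pairs of $F$. This proves the bound when $\mu(d_W)\ge1$. If $\mu(d_W)=0$, every run succeeds, and for small $\lambda$ the cost is zero by integrality. □

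## 6 General ASPDM

We start with $k$ surplus shortcuts and halve the surplus repeatedly. Rebuilding and pruning alone would multiply the cost in every round. The next lemma prevents this. In its application, either a few more shortcuts cancel the accumulated error, or a good subspace of dimension well below $k$ exists and we can prune the whole surplus at once.

**Lemma 9.** *Let $P$ and $x$ come from a tree on $V'$ as in Section 3.3. Let $F'$ be any set of pairs, let $\mu$ be non-negative weights on the pairs in $V'$, and let $\rho\ge1$. There are an integer $\tau\ge0$ and subspaces $W$ and $B$, with $\dim W\le\tau$ and $\dim B\le\operatorname{rank}P-\tau/3$, such that*
$$\|Pp\|_{F'+W}\le4\,(d(p)+x(p))/\rho\quad\text{for every pair }p\text{ in }V',\tag{3}$$
$$\mu(d_B)\le\mu(x)+2\rho\,\big(\mu(d_{F'})+\mu(x)\big).\tag{4}$$

*Proof.* The function $z(p)=\|Pp\|_{F'}$ satisfies the triangle inequality, and $z(p)\le d_{F'}(p)+x(p)$ by (1). Apply Lemma 2 to $z$ with radii $r_p=\|Pp\|/\rho$. By (1) again, $r_p\le(d(p)+x(p))/\rho$.

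Let $\tau=|S|$, and let $W$ be the image under $P$ of the even subsets of $S$. Part (a) gives $\|Pp\|_{F'+W}\le4r_p$, which proves (3).

Let $B$ be the image of the random linear map
$$P'Y=PY+\sum_{i=1}^Nf_i(Y)\,Pp_i.$$
The kernel of $P$ is spanned by pairs with $z(p)=0$. So by (b), every $f_i$ vanishes on it, and hence so does $P'$. Part (b) also shows that $P'p_i=0$, and that the $p_i$ are independent modulo $\ker P$. Thus $\dim B\le\operatorname{rank}P-N$.

Finally,
$$d_B(p)\le\|p+P'p\|\le x(p)+\rho\sum_{i:\,f_i(p)=1}r_i.$$
By (c), the expectation is at most $x(p)+2\rho z(p)$. So some outcome satisfies (4). □

Let $t$ be an integer with $1\le t\le k$ and $h\le\eta t$, and let $|A|\le k+t$. A *trial* on $A$ has three steps.

1. Rebuild $A$ by Lemma 7, obtaining $F$ and $\mu$.
2. Prune $F$ with target $k+\lfloor t/4\rfloor$, obtaining $F'$. Complete $F'$ with $b=\lfloor t/30\rfloor+h$, obtaining $A_1$.
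3. Independently, prune $F$ with target $k-\lfloor t/100\rfloor$, obtaining $F''$. Complete $F''$ with $b=h$, obtaining $A_2$.

**Lemma 10.** *Every trial has $|A_1|\le k+\lfloor t/2\rfloor$ and $|A_2|\le k$. Moreover, there is an absolute constant $C$ with the following property. If $D(A)\le C\beta^2\mathrm{OPT}$, then with probability at least $1/8$,*
$$D(A_1)\le C\beta^2\mathrm{OPT}\qquad\text{or}\qquad D(A_2)=O(\beta^5\log q)\,\mathrm{OPT}.$$

*Proof.* Both prunings have $s\le2t$, and so $\eta(s+h)\le3\eta t$. Hence
$$|A_1|-k\le t/4+t/5+9\eta t\le t/2.$$
The size of $A_2$ exceeds its target by an integer that is at most $9\eta t\le t/100$. This proves both size bounds.

For the analysis only, let $V'$ be $V_A$ together with the endpoints of $F^*$, so that $|V'|\le8k$. Apply Corollary 1 to $F^*$ on $V'$, independently of the trial. This gives $P$ and $x$ with $\operatorname{rank}P\le k+h$. Let $M_j$ be a perfect matching on $y_j$ of length $\|y_j\|$. By Lemma 7, independence and Markov's inequality, each of the following fails with probability at most $1/8$:
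$$\mu(d_{F^*})\le16\beta\,\mathrm{OPT},\tag{5}$$
$$w(x)+\mu(x)\le24\beta^2\mathrm{OPT},\tag{6}$$
$$\sum_jw_j\|y_j\|\le24C\beta^4\mathrm{OPT},\tag{7}$$
$$\sum_jw_j\sum_{p\in M_j}(d(p)+x(p))\le48C\beta^5\mathrm{OPT}.\tag{8}$$

Fix an outcome in which all four hold. Apply Lemma 8 to step 2, with the span of $F^*$ as the subspace. With probability at least $1/2$, inequality (5) gives
$$\mu(d_{F'})=O(\beta\log q)\,\mathrm{OPT}=O(\beta^2)\,\mathrm{OPT},\tag{9}$$
with a constant independent of $C$. Fix such an $F'$, and apply Lemma 9 with $\rho=C\beta^3$.

*Case 1: $\tau\le t/30$.* The subspace $W'=W+P(H)$ has dimension at most $\lfloor t/30\rfloor+h$. Since $Y_j=y_j+U_j$, we can write
$$j=\sum_{e\in Z_j}e+(Y_j+PY_j)+\sum_{p\in M_j}Pp+PU_j.$$
The last term lies in $W'$. By (1), the second has length at most $x(j)+\sum_{e\in Z_j}x(e)$. The third is bounded by (3). Summing with weights $w_j$ and using (8), we get
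$$D(F'+W')\le\mu(d_{F'})+w(x)+\mu(x)+192\beta^2\mathrm{OPT}.$$
By (6) and (9), this is at most $C_0\beta^2\mathrm{OPT}$, where $C_0$ does not depend on $C$. We take $C=16\alpha C_0$, and Lemma 3 gives $D(A_1)\le C\beta^2\mathrm{OPT}$.

*Case 2: $\tau>t/30$.* Now $\dim B\le k+\eta t-t/90$, which is below the target of step 3 by at least $t/9000$. By (4), (6) and (9), $\mu(d_B)=O(\beta^5)\,\mathrm{OPT}$. The subspace $B$ does not depend on the random choices of step 3. So with probability at least $1/2$, Lemma 8 gives $\mu(d_{F''})=O(\beta^5\log q)\,\mathrm{OPT}$. Since $j=\sum_{e\in Z_j}e+y_j+U_j$,
$$D(F''+H)\le\mu(d_{F''})+\sum_jw_j\|y_j\|.$$
The bound on $D(A_2)$ follows from (7) and Lemma 3. □

**Theorem 3.** *For arbitrary weights and any $\delta\ge0$, ASPDM has randomized polynomial-time algorithms that, with high probability, return*

1. *at most $k$ shortcuts of cost $O(\log^7k)\cdot\mathrm{OPT}$, and*
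2. *for any $\varepsilon\in(0,1/2]$, at most $(1+\varepsilon)k$ shortcuts of cost $O(\log^{12}(1/\varepsilon))\cdot\mathrm{OPT}$.*

*Proof.* Apply Lemma 1. Start with $t=k$, and let $A$ be a star on the terminals, which has cost zero. While $t\ge1$ and $h\le\eta t$, run polynomially many independent trials on $A$ and record every $A_2$. Then replace $A$ by the cheapest $A_1$, and replace $t$ by $\lfloor t/2\rfloor$. At the end, return the cheapest among $A$ and the recorded sets.

The output has at most $k+1000h$ shortcuts. By Lemma 10, with high probability the bound $D(A)\le C\beta^2\mathrm{OPT}$ persists until the loop ends or a set of cost $O(\beta^5\log q)\,\mathrm{OPT}$ has been recorded. Either way, the ratio is $O(\beta^5\log q)$. Stopping trials that run far beyond their expected time makes the running time polynomial.

For the first claim take $q=16k$. Then $h=0$, and the ratio is $O(\log^6q\,(\log\log q)^5)$. For the second take $q=\lceil8000/\varepsilon\rceil$. Then $1000h\le\varepsilon k$, and the ratio is $O(\log^{11}q\,(\log\log q)^5)$. □

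## 7 Future Work

The exponents in Theorem 3 are far from those in Theorems 1 and 2, and the hidden constants are large. A recent preprint of Hajiaghayi [11] gives spanning trees of logarithmic stretch. Any polynomial-time sampler with that stretch lowers our exponents to 6 and 11. It remains open whether the ratios $O(\log k)$ and $O(\log(1/\varepsilon))$ can be reached. Our arguments also traverse shortcuts in both directions, so they do not cover directed shortcuts.
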